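# Rotating Exploration Attains the Limits of Curriculum Learning in a Sparse-Reward Pursuit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Vastola and Rajan recently solved the averaged policy-gradient dynamics of an agent that must reach a small target. When effort costs are negligible, they give an exploration curriculum that learns a target $R$ target widths away in time of order $R^3$. That curriculum needs to know where the target is. We determine how far their result can be improved, for bias learning from a zero initial policy, in any fixed dimension $D\ge2$ and for large $R$. We allow arbitrary schedules and episode-by-episode mixtures of Gaussian exploration. Without effort costs, the best possible speedup tends to $3^{3/2}/e\approx1.91$. A curriculum that is blind to the target's direction needs time of order $R^{\max(D,3)}$, and a randomly rotating one achieves this with any fixed success probability below one. With effort costs there is a sharp threshold. If reaching the target costs a fixed fraction $c>1/e$ of the peak reward, no curriculum ever reaches it, although doing so is worthwhile for all $c<1$. For fixed $0<c<1/e$, rotation succeeds, and the optimal time is of order $R^2$ with knowledge of the target and $R^D$ without it. By contrast, all curricula aligned with the current error, including the original one, fail once $c\ge4/R$.

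## 1 Introduction

A policy-gradient learner moves only when its exploration reaches some reward. If reward is confined to a small, distant region of action space, the shape of the exploration noise can decide whether anything is learned. Effort costs add a second difficulty, since they can make doing nothing a local optimum (Agarwal et al., 2020). A natural response to both is to vary the noise during training, which is a form of curriculum learning (Bengio et al., 2009; Bolland et al., 2023).

Vastola and Rajan (2026) give a model in which the effect of such a curriculum can be computed. With fixed exploration, learning a target at distance $R$ takes time exponential in $R^2$. If the exploration covariance is continually chosen to maximize the hitting probability, the time falls to order $R^3$. They also describe an implicit version of this curriculum, produced by state features. Their explicit curriculum is built from the vector between the agent and the target. Both analyses neglect effort, and they note that effort can trap the agent.

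This leaves three questions. Can any curriculum beat cubic time? What is possible if the curriculum does not know where the target is? And how large an effort cost can a curriculum overcome?

We answer these questions for the same averaged dynamics, with a zero initial policy, fixed $D\ge2$ and large $R$. The answers come from an asymmetry. At distance $r$, Gaussian exploration can pull the policy *toward* the target with a force of order at most $1/r^2$. It can push the policy *around* the target with a force of order $1/r$. Exploration aligned with the error uses only the weaker force, while a long, thin, rotating covariance uses the stronger one. Let $c$ be the effort needed to reach the target, as a fraction of the peak reward. Our contributions are the following.

- **Cubic time is optimal without effort.** We find the exact fastest curriculum for $c=0$. It is asymptotically $1.91$ times as fast as the one that maximizes hitting. (Sec. 3)
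- **Effort has a sharp threshold.** For fixed $c>1/e$, no explicit or implicit curriculum gets within $R/2$ of the target. (Sec. 4)
- **Blindness costs volume.** A curriculum chosen independently of the target's direction needs time of order at least $R^D$. (Sec. 5)
- **Rotation attains these limits.** For every fixed $c<1/e$, a rotating mixture of rank-one covariances learns in the optimal order of time, with or without knowledge of the target's direction. The blind version is randomized and needs the distance only to within a factor of two. (Sec. 6)

The table collects the results. The last two times hold for $c\le(1-\epsilon)/e$, and the blind time refers to a fixed success probability.

| Curriculum | May use the target's direction | Learning time | Always fails when |
|---|---|---|---|
| Isotropic or diagonal (all target coordinates of order $R$) | yes | $\Omega(R^{D+2})$ | $c\gg R^{-D}$ |
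| Aligned with the error, as in Vastola and Rajan | yes | $\Omega(R^3)$ | $c\ge4/R$ |
| Best possible | yes | $\Theta(\min\{R^3,R^2/c\})$ | $c\ge1/e+O(1/R)$ |
| Best possible | no | $\Theta(R^D+\min\{R^3,R^2/c\})$ | $c\ge1/e+O(1/R)$ |

## 2 Mathematical formulation

**Task and learning dynamics.** We use the pure bias model of Vastola and Rajan (2026, Sec. 3). During an episode of duration $T$, an agent chooses noisy velocities in $\mathbb R^D$ and pays a quadratic effort cost with coefficient $\alpha$. Its endpoint earns a Gaussian reward of width $\kappa^{-1/2}$ and peak height $G_0=g(\kappa/2\pi)^{D/2}$, centered on the target. The agent learns by REINFORCE (Williams, 1992) with learning rate $\eta$, and updates are replaced by their means.

We measure length in units of $\kappa^{-1/2}$ and learning time $\tau$ in units of $1/(\eta\kappa G_0)$. Let $b$ be the mean endpoint, $f$ the target, $x=b-f$ the error, and $r=|x|$. Their endpoint dynamics become

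$$
\dot x=-a(x+f)+\nabla P_V(x),\qquad P_V(x):=\frac{e^{-x^TV^{-1}x/2}}{\sqrt{\det V}},\qquad a:=\frac{\alpha}{T\kappa G_0}. \tag{1}
$$

Here $V-I$ is the exploration covariance of the endpoint, so $V\succeq I$. In their notation, $V=\kappa\tilde B^{-1}$. Like them, we allow $V-I$ to be singular.

**Distance and effort.** The agent starts at $b(0)=0$, and $|f|=R$ unless stated otherwise. The *learning time* $t_*$ is the first time at which $r\le1$. We define

$$
c:=\frac{aR^2}{2},\qquad \tau_0:=\min\{R^3,1/a\}.
$$

The *cost ratio* $c$ is the effort of a straight path of length $R$, divided by the peak reward.

**Curricula.** A *curriculum* assigns to each time $\tau$, measurably, a probability distribution $\mu_\tau$ on matrices $V\succeq I$. Each episode draws its $V$ from $\mu_\tau$. Since updates are averaged, $P_V$ in Eq. 1 is replaced by $P_\tau:=\int P_V\,\mu_\tau(dV)$. A single covariance at each time is a special case. Our lower bounds cover mixtures, and the construction in Sec. 6 uses them. The Hessians of the $P_V$ are uniformly bounded, so solutions are unique.

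An *informed* curriculum may depend on $f$. Because the dynamics are deterministic, this includes every feedback rule. A *blind* curriculum may be random and may depend on $D$, $R$ and $a$, but it is independent of $f$. In particular, it does not react to rewards.

**Implicit curricula and learning rates.** When the task has state features, the bias still obeys Eq. 1, now with $V=\kappa(\tilde B^{-1}+\Delta W\Sigma\Delta W^T)\succeq I$ (Vastola and Rajan, 2026, Sec. 6). Their implicit curriculum is therefore an informed curriculum in our sense, whatever the feature covariance and initial weights. A scalar learning-rate schedule only reparametrizes $\tau$, so it cannot affect any statement that the target is never reached.

## 3 Radial forces impose a cubic speed limit

The covariance that hits the target most often need not be the one that approaches it fastest. The largest inward speed that reward can produce at distance $r$ is

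$$
S(r):=\max_{V\succeq I}\Big[-\frac xr\cdot\nabla P_V(x)\Big]=
\begin{cases} r\,e^{-r^2/2}, & r\le\sqrt3,\\[2pt] (3/e)^{3/2}\,r^{-2}, & r\ge\sqrt3.\end{cases} \tag{2}
$$

We derive this formula and the next theorem in Appendix A.

**Theorem 1.** *Let $R\ge2$.*

*(a) If $a=0$, the minimum of $t_*$ over all informed curricula is*
$$\int_1^R\frac{dr}{S(r)}=\frac{e^{3/2}}{9\sqrt3}R^3+O(1).$$
*It is attained by $V=I+\max\{r^2/3-1,0\}\,xx^T/r^2$.*

*(b) For every $a\ge0$, every curriculum has $t_*\ge\tau_0/14$.*

**The fastest curriculum explores less.** Maximizing the hitting probability gives $x^TV^{-1}x=1$ and a time of $e^{1/2}R^3/3+O(1)$ (Vastola and Rajan, 2026, Sec. 5). Maximizing speed gives $x^TV^{-1}x=3$. Hence **without effort, their cubic law can be improved by an asymptotic factor of $3^{3/2}/e$ and no more.**

Part (b) leaves room for effort to make learning faster. We show in Sec. 6 that it does.

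## 4 Effort above $1/e$ of the reward defeats every curriculum

**Natural curricula tolerate almost no effort.** Call a curriculum *error-aligned* if the current error $x$ is an eigenvector of every $V$ in use. The explicit curriculum of Vastola and Rajan is error-aligned, as is the one in Theorem 1.

**Proposition 2.**

*(a) Let $R\ge2$. Every error-aligned curriculum has $t_*\ge\int_1^R dr/S(r)$. If $c\ge4/R$, it has $r\ge2R/3$ forever.*

*(b) Suppose $d:=\frac12\min_i|f_i|\ge1$. Every curriculum that uses only diagonal matrices has $t_*\ge d^{D+2}$. If $a\ge d^{-(D+2)}$, it has $t_*=\infty$.*

**Exploration exerts a bounded torque.** General covariances are stronger because they can push sideways. Let $\nabla_{\rm tan}$ denote the part of the gradient orthogonal to $x$. For all $x\neq0$ and all $V\succeq I$,

$$
r\,|\nabla_{\rm tan}P_V(x)|\le 1/e. \tag{3}
$$

To see what this means, draw the circle whose diameter joins $b=0$ to $b=f$. Along this circle, effort exerts no force toward or away from the target. An agent could therefore travel the whole way using only sideways pushes. When the error has turned through an angle $\theta$, we have $r=R\cos\theta$ and $|b|=R\sin\theta$. Effort then resists with a torque $aR^2\sin\theta\cos\theta$ about the target. This peaks at $\theta=\pi/4$, where it equals $c$. The next theorem shows that no other route avoids this bottleneck.

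**Theorem 3.** *Let $R\ge34$ and $c\,(1-10/R)\ge1/e$. Then every curriculum has $r\ge R/2$ forever.*

Proposition 2, Eq. 3 and Theorem 3 are proved in Appendix A.

The effective return $-a|b|^2/2+P_V(x)$ equals $1-c$ at the target when $V=I$, and it is at most $2/R$ wherever $r\ge R/2$. So **for fixed $1/e<c<1$ and large $R$, the target is worth reaching, but no explicit or implicit curriculum reaches it.**

## 5 Blind curricula pay for the volume they search

A thin covariance exerts a large force on only a small fraction of possible targets. Averaged over target directions, the force of any covariance is $O(R^{-D})$. A standard needle-in-a-haystack argument turns this into a lower bound (Appendix B).

**Theorem 4.** *There is a constant $A_D$, depending only on $D$, with the following property. Let $a\ge0$, and let $f$ be uniform on the sphere of radius $R\ge2$. Then every blind curriculum satisfies*
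$$\Pr[t_*\le t]\le A_D\,t/R^D\qquad\text{for all }t\ge0.$$

The obvious blind strategy is to start with wide isotropic noise and shrink it. By Proposition 2(b), this takes time $\Omega(R^{D+2})$ and fails under a vanishingly small effort cost. We next show that neither drawback is due to blindness.

## 6 A rotating needle attains all three limits

**Theorem 5.** *Fix $D\ge2$ and $\epsilon\in(0,1)$. There are constants $C$ and $R_0$, depending only on $D$ and $\epsilon$, such that the following holds whenever $R\ge R_0$ and $0\le c\le(1-\epsilon)/e$.*

*(a) For every $f$ with $R/2\le|f|\le R$, some informed curriculum has $r\le1$ at all times $\tau\ge C\tau_0$.*

*(b) There is a single randomized blind curriculum such that, for every $f$ with $R/2\le|f|\le R$, with probability at least $1-\epsilon$ we have $r\le1$ at all times $\tau\ge C(R^D+\tau_0)$.*

By Theorems 1 and 4, both times are optimal up to constants. By Theorem 3, the constant $1/e$ cannot be raised. The proof occupies Appendices C and D. Here we describe the curricula.

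**The needle.** For a unit vector $u$, the *needle with axis $u$* is the distribution of

$$
V=I+(\ell^2-1)uu^T,\qquad
\ell=\begin{cases}R/\sqrt2&\text{with probability }1-\epsilon/2,\\ \text{uniform on }[1,R]&\text{with probability }\epsilon/4,\\ 1&\text{with probability }\epsilon/4.\end{cases} \tag{4}
$$

The first length maximizes the sideways force at the bottleneck of Sec. 4. The second supplies an inward force at all intermediate distances. The third holds the agent at the target. Throughout, $\gamma:=\epsilon/40$ and $L:=\log R$.

**The planar curriculum.** The axis rotates forever in one plane, at angular speed $\omega=\gamma/\tau_0$. In the informed version, the plane contains $f$ and the axis starts parallel to $f$. In the blind version, used when $D=2$, the axis starts in a uniformly random direction.

**The blind curriculum for $D\ge3$.** Put $\omega=\gamma/R^2$ and $\tau_1=48R^3/\gamma$. The curriculum repeats independent rounds, each with two phases.

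1. *Rest.* Toss a fair coin. On heads, use $V=I$ for time $\tau_1$. On tails, use an equal mixture of $I$ and $L^2I$ for time $2\tau_1$.
2. *Sweep.* Draw a uniform unit vector $u_0$. Use the needle for $\lceil R^{D-2}\rceil+\lceil R/\gamma\rceil$ full turns. In turn $j$ the axis is $u_0\cos\omega t+v_j\sin\omega t$, where the $v_j$ are independent uniform unit vectors orthogonal to $u_0$.

This curriculum does not depend on $a$.

**Why rotation works.** The needle attracts the error vector to a tube of radius one around its axis. A turn at speed $\gamma/R^2$ takes time of order $R^2$, and it passes close to a given error vector with probability of order $R^{-(D-2)}$. This accounts for the time $R^D$. Once the error is in the tube, it follows the needle through all later turns of the sweep, so the curriculum never has to detect that it has found the target. The weak inward force then has time to act.

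When the axis has turned far enough, effort itself pulls the agent along the tube toward the target. Thus **for fixed $0<c<1/e$, effort lowers the optimal informed learning time from order $R^3$ to order $R^2$.**

## 7 Discussion

In this model, knowledge of the target's direction is worth less than one might expect. It does not change the asymptotic effort threshold. Without effort, it saves only a constant factor in two and three dimensions. The shape of the noise matters more: a blind rotating curriculum learns targets that no diagonal or error-aligned curriculum ever learns, even with full knowledge.

**Exploration as a control.** Scheduling Gaussian noise is a form of optimization by continuation (Mobahi and Fisher, 2015; Hazan et al., 2016). Bolland et al. (2023) argue that a policy's variance should be chosen to avoid local optima rather than to maximize return. Our results measure that difference here, as a cost ratio of $1/e$ against $O(1/R)$. Directional noise has been used in reinforcement learning and in smoothing methods (Karino et al., 2018; Starnes et al., 2024), typically with a direction adapted to observations.

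The idea of funneling an unknown state to a known one with a predetermined sequence of force fields comes from sensorless manipulation, and our needle resembles the squeeze fields of Böhringer et al. (1999). Bressan et al. (2018) study volume obstructions to a related kind of open-loop control.

**Limitations.** Like the results we build on, ours concern averaged updates, and time means integrated learning rate. They are not sample complexity bounds. Sampling noise might eventually escape the trap of Theorem 3, and preconditioned updates follow different dynamics. The constant $1/e$ is derived for Gaussian rewards, Gaussian exploration and a zero initial policy. Theorem 5 concerns the model without features, and we have not optimized its constants.

## A Bounds for informed curricula

In this appendix we prove the results of Secs. 3 and 4. Differential inequalities hold almost everywhere in time.

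Let $\theta$ be the angle between $x$ and $-f$. By Eq. 1,

$$
\dot r=a(|f|\cos\theta-r)+\frac xr\cdot\nabla P_\tau(x). \tag{5}
$$

Since $x\cdot\nabla P_V=-(x^TV^{-1}x)P_V\le0$, we have $\dot r\le a(|f|-r)$. So under every curriculum and at all times,

$$
r\le|f|\le R,\qquad |b|\le2R. \tag{6}
$$

### A.1 Radial force and proof of Theorem 1

Let $E=x^TV^{-1}x$, and let $\lambda$ be the largest eigenvalue of $V$. All eigenvalues are at least one, so $r^2/\lambda\le E\le r^2$ and $\det V\ge\lambda\ge r^2/E$. Hence

$$
P_V(x)\le\frac{E^{1/2}e^{-E/2}}{r}\le\frac1r,\qquad
-\frac xr\cdot\nabla P_V(x)=\frac{E\,P_V(x)}{r}\le\frac{E^{3/2}e^{-E/2}}{r^2}.
$$

The last expression is maximized over $E\le r^2$ at $E=\min\{3,r^2\}$. The matrix in Theorem 1(a) attains this maximum, which proves Eq. 2. In particular, $S(r)\le1.16/r^2$ for all $r$.

If $a=0$, Eq. 5 gives $\dot r\ge-S(r)$, with equality for that matrix. This proves (a).

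For general $a$, while $R/2\le r\le R$ we have $\dot r\ge-2aR-5/R^2$. Reaching $r=R/2$ therefore takes time at least $1/(4a+10R^{-3})\ge\tau_0/14$. This proves (b). ∎

### A.2 Proof of Proposition 2

**Error-aligned curricula.** Along the trajectory, $\nabla P_\tau(x)=-k(\tau)x$ for a scalar $k\geq 0$. The component of $x$ orthogonal to $f$ obeys a homogeneous linear equation and starts at zero, so it stays zero. Thus $\theta=0$ up to time $t_*$, and
$$\dot r\ge a(R-r)-S(r)\ge-S(r).$$
This gives the time bound. At $r=2R/3$, the first inequality gives $\dot r\ge(2cR/3-2.61)/R^2$, which is positive when $cR\ge4$.

**Diagonal curricula.** For $V=\mathrm{diag}(\sigma_i^2)$, the function $P_V$ is a product over coordinates. For all $\sigma>0$ and $\xi\ne0$,

$$
\sigma^{-1}e^{-\xi^2/2\sigma^2}\le\frac{e^{-1/2}}{|\xi|},\qquad |\xi|\,\sigma^{-3}e^{-\xi^2/2\sigma^2}\le\frac{1.16}{\xi^2}.
$$

While $|b|\le d$, every coordinate has $|x_i|\ge d$. Then $r>1$, and since $D\ge2$,
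$$|\nabla P_\tau(x)|\le1.16\sqrt D\,e^{-(D-1)/2}\,d^{-(D+1)}<d^{-(D+1)}.$$
So $\frac{d}{d\tau}|b|<d^{-(D+1)}-a|b|$ in this ball. Leaving it takes time at least $d^{D+2}$, and is impossible if $a\ge d^{-(D+2)}$. ∎

### A.3 Torque and proof of Theorem 3

**The torque bound.** Put $w=V^{-1}x$ and $m=(w^T(V-I)w)^{1/2}$. Then

$$
\nabla P_V=-P_V\,w,\qquad x=w+(V-I)w,\qquad x^TV^{-1}x=|w|^2+m^2.
$$

Also $|(V-I)w|^2\le(\lambda-1)m^2\le m^2\det V$.

Let $w_{\rm tan}$ be the part of $w$ orthogonal to $x$. The parallelogram spanned by $x$ and $w$ has area $r|w_{\rm tan}|$. It has the same area as the one spanned by $(V-I)w$ and $w$, which is at most $m|w|\sqrt{\det V}$. Therefore

$$
r\,|\nabla_{\rm tan}P_V|\le\big(|w|e^{-|w|^2/2}\big)\big(me^{-m^2/2}\big)\le1/e.
$$

This is Eq. 3, and it passes to mixtures. With Eqs. 1 and 5 it gives, for $|f|=R$,

$$
\dot r\ge a(R\cos\theta-r)-\frac{1.16}{r^2},\qquad r^2\dot\theta\le\frac1e-aRr\sin\theta. \tag{7}
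$$

**A trapping region.** Let $r_0=R/\sqrt2-7$. Since $R\ge34$, we have $r_0\ge R/2$. The trajectory starts at $r=R$ and $\theta=0$, inside the region $\{r>r_0,\ \theta<\pi/4\}$. Its boundary has two parts.

- If $r=r_0$ and $\theta\le\pi/4$, then $a\ge2/(eR^2)$ gives
$$\dot r\ge7a-4.64/R^2\ge(14/e-4.64)/R^2>0.$$
- If $\theta=\pi/4$ and $r\ge r_0$, then
$$aRr\sin\theta\ge c\,(1-7\sqrt2/R)>c\,(1-10/R)\ge1/e,$$
so $\dot\theta<0$.

The bounds in Eq. 7 are continuous in $x$ and do not depend on the curriculum. These strict signs therefore persist near each boundary point, and the trajectory cannot reach the boundary for a first time. ∎

## B The average force on an unknown target

The two lemmas in this appendix prove Theorem 4 and are used again for Theorem 5. Define

$$
\Gamma(\rho):=\sup_{m\ge\max\{\rho-1,0\}}me^{-m^2/2},\qquad H_V(x):=\frac{\Gamma(|V^{-1/2}x|)}{\sqrt{\det V}},\qquad H_\tau:=\int H_V\,\mu_\tau(dV).
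$$

Choose any starting time and call it $0$. The *free trajectory* is $x^0(t):=e^{-at}b(0)-f$, the solution of Eq. 1 without reward. The *impulse* is
$$J(t):=\int_0^tH_\tau(x^0(\tau))\,d\tau.$$

**Lemma 6.** *If $J(t)<1$, then $|x-x^0|\le J(t)$ throughout $[0,t]$.*

*Proof.* Let $|\xi|\le1$ and $m=|V^{-1/2}(x^0+\xi)|$. Since $V\succeq I$, we have $m\ge|V^{-1/2}x^0|-1$ and $|V^{-1}(x^0+\xi)|\le m$. Hence $|\nabla P_V(x^0+\xi)|\le H_V(x^0)$.

The difference $\xi=x-x^0$ starts at zero and satisfies $\dot\xi=-a\xi+\nabla P_\tau(x^0+\xi)$. So $|\xi(\tau)|\le J(\tau)$ until $|\xi|$ first reaches one. As $J(t)<1$, this does not happen by time $t$. ∎

**Lemma 7.** *For every $V$, the average of $H_V$ over the sphere $|x|=\rho$ is at most $A_D\rho^{-D}$, where $A_D:=D\int_0^\infty\Gamma(m)m^{D-1}dm<\infty$.*

*Proof.* The function $H_V$ is nonincreasing along rays from the origin. Its average over the sphere is therefore at most its average over the enclosed ball. By a linear change of variables, its integral over $\mathbb R^D$ is $\int\Gamma(|w|)\,dw$, which is $A_D$ times the volume of the unit ball. ∎

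**Proof of Theorem 4.** Here $x^0\equiv-f$. If $t_*\le t$, then $|x-x^0|$ reaches $R-1\ge1$ by time $t$, so $J(t)\ge1$ by Lemma 6. The curriculum is independent of $f$, so Lemma 7 gives $\mathbb E J(t)\le A_Dt/R^D$. Markov's inequality finishes the proof. ∎

## C Dynamics under a rotating needle

In this appendix and the next, we work under the hypotheses of Theorem 5 and take $R$ large in terms of $D$ and $\epsilon$. All the curricula of Sec. 6 satisfy

$$
a\le R^{-2},\qquad \gamma\max\{a,R^{-3}\}\le\omega\le\gamma R^{-2}.
$$

### C.1 Staying at the target

**Lemma 8.** *Under any curriculum of Sec. 6, if $r\le3$ at some time $t$, then $r\le1$ at all times after $t+500/\epsilon$.*

*Proof.* Every distribution used gives weight at least $\epsilon/4$ to $V=I$, and no $V$ pushes outward. For $1\le r\le3$ and large $R$, Eq. 5 gives
$$\dot r\le aR-\tfrac\epsilon4\,re^{-r^2/2}\le R^{-1}-\tfrac{3\epsilon}4e^{-9/2}\le-\epsilon/250.\qquad∎$$

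It therefore suffices to reach $r\le3$ once.

### C.2 Coordinates along and across the needle

Write $x=su+y$ with $y\perp u$. For the needle of Eq. 4,

$$
\nabla P_\tau(x)=-k_\perp y-k_\parallel su,
$$
$$
k_\perp=e^{-|y|^2/2}\,\mathbb E_\ell\big[\ell^{-1}e^{-s^2/2\ell^2}\big],\qquad k_\parallel=e^{-|y|^2/2}\,\mathbb E_\ell\big[\ell^{-3}e^{-s^2/2\ell^2}\big].
$$

Since $\ell\ge1$, we have $0\le k_\parallel\le k_\perp$. Let $f_\perp=f-(u\cdot f)u$. Differentiating $s=u\cdot x$ and $y=x-su$, and using $|\dot u|=\omega$ and $|s|\le R$, we get

$$
\dot s=\dot u\cdot y-a(s+u\cdot f)-k_\parallel s, \tag{8}
$$
$$
\tfrac{d}{d\tau}|y|\le a|f_\perp|+\omega R-k_\perp|y|. \tag{9}
$$

We use three terms.

- A *sweep* is a time interval in which the needle is used and $u$ moves continuously, at speed $\omega$, through consecutive full great circles.
- The state is *captured* if $|y|\le1$.
- The state is *calm* if $a|b|\le\omega/8$.

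### C.3 Capture is permanent

This is the step that uses $c\le(1-\epsilon)/e$ sharply.

**Lemma 9.** *In a sweep that begins in a calm state, a captured state remains captured until the sweep ends.*

*Proof.* Let $h=|u\cdot f|$ and $\Delta=|s|-h$. Eq. 8 gives $\frac{d}{d\tau}|s|\le\omega R-a|s|+ah$. Also $|\dot h|\le\omega R$. Hence $\dot\Delta\le2\omega R-a\Delta$. At the start of the sweep, $\Delta\le|s+u\cdot f|\le|b|$, so $a\Delta\le\omega/8$. It follows that $a\Delta\le2\omega R$ throughout.

The function $z\mapsto e^{z^2/R^2}$ is increasing on $[0,R]$, with slope at most $2e/R$. Using $|f_\perp|\le\sqrt{R^2-h^2}$, we obtain

$$
a|f_\perp|\,e^{s^2/R^2}\le a\sqrt{R^2-h^2}\,e^{h^2/R^2}+2e\,a\max\{\Delta,0\}\le aR\sqrt{e/2}+4e\,\omega R.
$$

The last step uses $\max_{0\le z\le1}\sqrt{1-z}\,e^z=\sqrt{e/2}$. The assumption on $c$ gives
$$aR\sqrt{e/2}\le(1-\epsilon)\sqrt{2/e}\,/R.$$

On the boundary $|y|=1$, the length $\ell=R/\sqrt2$ alone gives
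$$k_\perp e^{s^2/R^2}\ge(1-\epsilon/2)\sqrt{2/e}\,/R.$$
Multiply Eq. 9 by $e^{s^2/R^2}$, which is at most $e$. At $|y|=1$ we find

$$
e^{s^2/R^2}\,\tfrac{d}{d\tau}|y|\le\frac1R\Big(5e\gamma-\frac\epsilon2\sqrt{2/e}\Big)<\frac{\epsilon}{R}\,(0.34-0.42)<0.\qquad∎
$$

### C.4 A captured agent reaches the target

**Lemma 10.** *Consider a sweep that begins in a calm state, and suppose that the state is captured at some time. If the sweep lasts long enough, then $r\le3$ occurs within a further time $5R^3/\gamma^2$. If in addition $u$ rotates in a fixed plane containing $f$ and $\omega=\gamma a$, it occurs within a further time $4\pi/\omega$.*

*Proof.* By Lemma 9, $|y|\le1$ from now on, so it suffices to reach $|s|\le2$. Replacing $u$ by $-u$ if necessary, suppose that $s>2$. For $2\le s\le R$, the uniformly distributed length gives

$$
k_\parallel s\ge\frac{\epsilon e^{-1/2}}{4R}\int_1^R s\,\ell^{-3}e^{-s^2/2\ell^2}d\ell
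=\frac{\epsilon e^{-1/2}}{4Rs}\big(e^{-s^2/2R^2}-e^{-s^2/2}\big)\ge\frac{\epsilon}{15R^2}\ge\frac{2\gamma}{R^2}.
$$

Also $|\dot u\cdot y|\le\gamma/R^2$. So as long as $s\ge2$, Eq. 8 gives

$$
\dot s\le-a\,u\cdot f-\gamma/R^2. \tag{10}
$$

The integral of $u$ over a full turn vanishes, and its integral over part of a turn has norm at most $2/\omega$. Any interval contains at most two partial turns. After a further time $t$, therefore,
$$s\le R+\frac{4aR}{\omega}-\frac{\gamma t}{R^2}\le\frac{5R}\gamma-\frac{\gamma t}{R^2}.$$
This proves the first claim.

In the planar case, every interval of length $4\pi/\omega$ contains an interval of length $2\pi/(3\omega)$ on which $u\cdot f\ge|f|/2$. If $s\ge2$ throughout, Eq. 10 makes $s$ fall there by at least $\pi|f|/(3\gamma)>|f|$. This contradicts Eq. 6. ∎

### C.5 A well-aimed turn captures the agent

**Lemma 11.** *Suppose that, from time $0$, the axis is $u(t)=u_0\cos\omega t+v\sin\omega t$ for a quarter turn, where $u_0$ and $v$ are orthonormal. Let $z$ be the component of $x$ orthogonal to $u_0$ and $v$. Suppose that at time $0$ the state is calm, $|z|\le1/2$, and $(u_0\cdot x)(v\cdot x)\ge0$. Then the state is captured at some time in this quarter turn.*

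*Proof.* Put $u'=\dot u/\omega$ and $q=u'\cdot x$, so that $|y|^2=q^2+|z|^2$. After negating both $u_0$ and $v$ if necessary, we have $s(0)\ge0$ and $q(0)\ge0$. There is then a time $t_1\le\pi/(2\omega)$ such that $x(0)-z(0)$ is a nonnegative multiple of $u(t_1)$. Let $n=u'(t_1)$. For $0\le t\le t_1$,

$$
n\cdot x(0)=0,\qquad n\cdot u(t)\le0,\qquad u(t)\cdot x(0)\ge0.
$$

Suppose that $|y|>1$ throughout $[0,t_1]$. Write the dynamics as

$$
\dot x=-a\,b(0)-a\,(x-x(0))-k_\perp x+(k_\perp-k_\parallel)\,su, \tag{11}
$$

where the first term has norm at most $\omega/8$. We examine three components.

*Out of the plane.* Whenever $|z|\ge1/2$, we have $z\cdot(z-z(0))\ge0$, so $\frac d{dt}|z|\le\omega/8$. Thus $|z|\le1/2+\pi/16<0.7$, and hence $q^2>0.51$. By continuity, $q>0.7$ throughout $[0,t_1]$.

*Along the needle.* We have $\dot s=\omega q+u\cdot\dot x$. Using Eq. 11 and $u\cdot x(0)\ge0$,
$$\dot s\ge0.7\,\omega-\omega/8-(a+k_\parallel)s.$$
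So $s$ remains nonnegative.

*Along $n$.* Let $w=n\cdot x$. The last term of Eq. 11 now has a nonpositive component along $n$, so $\dot w\le\omega/8-(a+k_\perp)w$. Since $w(0)=0$, this gives $w(t_1)\le\pi/16$.

But $w(t_1)=q(t_1)>0.7$, a contradiction. ∎

## D Proof of Theorem 5

We will use that $\Gamma(L)\le R^{-10}$ for large $R$. Consequently $H_I(x)\le R^{-10}$ when $|x|\ge L$. For a needle, $H_\tau(x)\le R^{-10}$ when $x$ is at distance at least $L$ from the axis.

### D.1 The planar curriculum

The planar curriculum is one infinite sweep, and it begins calm because $b(0)=0$. If $\tau_0=R^3$, the first claim of Lemma 10 applies. If $\tau_0=1/a$, the second applies. In either case, together with Lemma 8, capture is followed within time $O(\tau_0)$ by $r\le1$ forever.

**Informed version.** Here $y(0)=0$, so the state is captured immediately. This proves Theorem 5(a).

**Blind version for $D=2$.** Let $\psi$ be the angle through which the axis must first turn to become parallel to $f$. It is uniform on $[0,\pi)$. In two dimensions $z=0$. So if $\psi\le\pi/2$, Lemma 11 applies at time $0$.

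Suppose instead that $\psi>\pi/2$ and $|f|\sin\psi\ge L$. Wait until the remaining angle is $\pi/4$. Until then, $x^0=-f$ is at distance at least $L$ from the axis. Lemma 6 gives
$$|b|\le\pi R^{-10}/\omega\le R^{-6}.$$
At that time the state is therefore calm, and $u\cdot x$ and $u'\cdot x$ have the same sign. Lemma 11 applies again.

The remaining values of $\psi$ have probability $O(L/R)$, which is at most $\epsilon$ for large $R$. Outside them, capture occurs within time $2\pi/\omega=O(\tau_0)$. This proves Theorem 5(b) for $D=2$.

### D.2 The rest phase

Now let $D\ge3$. A round lasts time $O(R^D)$. We will show that, from any state satisfying Eq. 6, a round reaches $r\le3$ with probability at least some $p_0=p_0(D,\epsilon)>0$. Taking $\lceil p_0^{-1}\log(1/\epsilon)\rceil$ rounds and applying Lemma 8 then completes the proof.

Restart the clock at the beginning of the round, and let $x^0$ be the free trajectory. There are two cases, and each uses one outcome of the coin.

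**The free trajectory passes near the target.** Suppose that $|x^0(t')|\le L$ for some $t'\le\tau_1$, and that the coin shows tails. Exploration is isotropic, so $\dot x=-(a+k)x-af$ with a scalar $k(t)\ge0$. Put

$$
\rho(t)=\exp\int_0^t(a+k),\qquad \beta(t)=a\int_0^t\rho .
$$

Then $\rho x=x(0)-\beta f$. Since $\dot\rho\ge a\rho$, we have $\rho\ge1+\beta\ge e^{at}$. So there is a time $t''\le t'$ with $1+\beta(t'')=e^{at'}$. At that time,
$$\rho(t'')\,x(t'')=x(0)-(e^{at'}-1)f=e^{at'}x^0(t').$$
As $\rho(t'')\ge e^{at'}$, we get $|x(t'')|\le L$.

For $1\le r\le L$, the component $V=L^2I$ gives
$$\dot r\le R^{-1}-\tfrac12e^{-1/2}L^{-D-2}\le-\tfrac14L^{-D-2}.$$
Hence $r\le3$ within a further time $4L^{D+3}\le\tau_1$, before the rest phase ends. In this case the round succeeds with probability at least $1/2$.

**The free trajectory stays away from the target.** Suppose that $|x^0|>L$ throughout $[0,\tau_1]$, and that the coin shows heads. Then $J(\tau_1)\le\tau_1R^{-10}\le1/R$. By Lemma 6 and Eq. 6, the rest phase ends with

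$$
|b|\le2Re^{-a\tau_1}+\frac1R,\qquad a|b|\le\frac{2R}{e\,\tau_1}+R^{-3}\le\frac{\omega}{16}. \tag{12}
$$

Here we used $ae^{-a\tau_1}\le1/(e\tau_1)$. In particular, the sweep begins calm. It remains to show that a sweep started from Eq. 12 succeeds with probability bounded below.

### D.3 The sweep phase

Restart the clock and the free trajectory at the beginning of the sweep. Turn $j=0,1,\dots$ begins at time $t_j=2\pi j/\omega$. Put

$$
\delta=\min\Big\{1,\ \frac{\gamma^2}{64\pi\,4^DA_D}\Big\},\qquad N=\lceil\delta R^{D-2}\rceil.
$$

**Early turns are likely to begin calm.** We claim that for each $j<N$, the state at $t_j$ is calm with probability at least $1/2$.

If $a\le\gamma/(16R^3)$, then $a|b|\le2aR\le\omega/8$ at all times, and the claim holds.

Otherwise $a\tau_1>3$, so Eq. 12 gives $|b(0)|\le R/4$. Since $|f|\ge R/2$, the free trajectory satisfies $|x^0|\ge R/4$. It does not depend on the random choices made in the sweep. At each fixed time the axis $u$ is uniform on the sphere, and $H_{QVQ^T}(x)=H_V(Q^Tx)$ for every rotation $Q$. So Lemma 7 applies to the average over $u$, and for $j<N$ it gives

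$$
\mathbb E\,J(t_j)\le A_D(R/4)^{-D}\,t_j\le\frac{2\pi\,4^DA_D\,\delta}{\gamma}\le\frac\gamma{32}.
$$

With probability at least $1/2$, we therefore have $J(t_j)\le\gamma/16$. On this event, Lemma 6 and Eq. 12 give
$$a|b(t_j)|\le a|b(0)|+a\gamma/16\le\omega/8.$$
This proves the claim.

**A calm turn has a chance of capturing.** Condition on $u_0$ and on the history up to $t_j$. Suppose the state is calm and not captured. Write $x=su_0+y$, where $1<|y|\le R$. Choose a sign $\sigma$ with $\sigma s\ge0$.

If $v_j$ is within angle $1/(2R)$ of $\sigma y/|y|$, then $|z|\le1/2$ and $(u_0\cdot x)(v_j\cdot x)\ge0$. By Lemmas 11 and 9, the state is then captured at $t_{j+1}$. The vector $v_j$ is uniform on a sphere of dimension $D-2$. So this event has probability at least $p:=\nu_DR^{-(D-2)}$, for a constant $\nu_D>0$.

**Combining the turns.** Let $g_j$ be the probability that the state is captured at $t_j$. For $j<N$, the state is calm and not captured with probability at least $1/2-g_j$. Capture is permanent, so

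$$
g_{j+1}\ge g_j+p\,(1/2-g_j).
$$

It follows that

$$
g_N\ge\tfrac12\big(1-(1-p)^N\big)\ge\tfrac12\big(1-e^{-\nu_D\delta}\big).
$$

After time $t_N$, at least $R/\gamma$ turns remain, and they last at least $2\pi R^3/\gamma^2>5R^3/\gamma^2$. By Lemma 10, a captured state reaches $r\le3$ before the round ends.

Including the coin toss, we may take $p_0=\frac14(1-e^{-\nu_D\delta})$ in both cases of Sec. D.2. This proves Theorem 5(b) for $D\ge3$. ∎
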